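# THE SHARP STABILITY EXPONENT OF MIXED-INTEGER KNAPSACK RECOURSE WITH TYPICAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artstein and Wets studied the continuity of the value of a mixed-integer recourse problem with respect to the distribution and a real lot size. We determine how far continuity can be upgraded to a rate, for the version of their problem with $m$ rows and a positive real recourse matrix. The reference distribution has a smooth density. Its perturbation is arbitrary, subject to a bound on the moment of order $p>1$, and is measured in the Kolmogorov distance. On average over first-stage prices, right-hand sides and nondegenerate recourse matrices, the value satisfies a Hölder estimate with every exponent below $\min\{1-1/p,\ 1-m/(2m+2p)\}$. A single sequence of distributions excludes every larger exponent, at almost every matrix whose linear relaxation has an optimal basis of integer columns. For the original example, with first moments only and with the error in the first absolute moment added to the distance, the sharp exponent is $3/4$. The results carry over to sensors.

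## 1. INTRODUCTION

This paper concerns the rate at which the value of a stochastic program with a discontinuous payoff reacts to an error in the distribution. We consider the problem

$$(*)\qquad \operatorname*{maximize}_{x\in X}\ \ c(x)+a\cdot x-\int_{R^m}\Phi(|\xi-Tx-h|)\,P(d\xi),$$

where the absolute value is taken coordinatewise and

$$\Phi(b)=\min\{q\cdot y+r\cdot z:\ y+Wz=b,\ y\in R^m_+,\ z\in Z^n_+\}.$$

The entries of $q$, $r$ and $W$ are positive, $T$ is any $m\times d$ matrix, and $c$ is continuous. The set $X\subset R^d$ is any nonempty compact set, so the first stage may contain integer variables.

The case $m=n=d=1$ is Example 2.2 of Artstein and Wets [1]. Their analysis treats the integer column as a real parameter that can vary, and it gives continuity without a rate. This suggests asking for the best rate at *typical* data $(a,h,W)$, when the error in the distribution is not tuned to the data. We show that, for a smooth reference distribution and bounded moments of order $p>1$, the critical exponent in the Kolmogorov distance is

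$$\theta^*=\min\Big\{1-\frac1p,\ \ 1-\frac{m}{2(m+p)}\Big\}.\tag{1.1}$$

Every smaller exponent holds in the mean over the data (Theorem 5.3). Every larger one fails, along one fixed sequence of distributions, for all $(a,h)$ and almost all $W$ that have an integer basis in the sense of Definition 2.2 (Theorem 6.1). We make no claim about the endpoint.

The closest earlier results are the Hölder estimates, in discrepancy-type distances, of Schultz [15], Rachev and Römisch [12], and Römisch and Vigerske [14]. Peyrousset and Tran [11] give recent estimates in problem-dependent transport costs. In [12], [14] and [15] the recourse matrix is fixed, and the exponents deteriorate with the number of rows. The truncation argument used there leads in our setting to $(p-1)/(p-1+m)$. Such deterioration is unavoidable if the perturbation may depend on $W$, since the exponent is then at most $p/(p+m)$ (Remark 6.2). In contrast, $\theta^*\ge1/2$ in every dimension as soon as $p\ge2$. For $m=3$ and $p=6$ the three numbers are $5/8$, $2/3$ and $5/6$.

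The proofs use several classical ideas. Square-root cancellation for randomly placed lattices goes back to Kendall [8] and Rogers [13]. Finite test sets for real matrices appear in Bárány and Scarf [3], generating functions of optimal solutions in Hoşten and Sturmfels [7], and asymptotic periodicity in Gomory [6]. Other borrowed devices are credited where they occur.

Section 2 fixes the setting. Section 3 describes the recourse function and its Fourier transform. Section 4 estimates the integral in $(*)$, and Section 5 passes to the value and to the robustness of solutions. The lower bound and the example of [1] are treated in Section 6, and sensors in Section 7.

## 2. THE SETTING AND AN EXAMPLE

We write $\|\cdot\|$ for the maximum norm, $\mathbf 1=(1,\dots,1)$, and $W_l$ for the columns of $W$. Eliminating $y$ gives

$$\Phi(b)=q\cdot b-\Psi(b),\qquad \Psi(b)=\max\{s\cdot z:\ Wz\le b,\ z\in Z^n_+\},\qquad s=W^{\top}q-r.\tag{2.1}$$

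We extend $\Psi$ by zero outside $R^m_+$. It is then nondecreasing, and it vanishes whenever some coordinate of $b$ is below the smallest entry of $W$.

**Definition 2.1.** A positive matrix $W$ is *nondegenerate* if, after the row $s$ is appended to it, all square submatrices are nonsingular.

None of these determinants vanishes identically in $W$. For those involving $s$, look at the terms of lowest degree, in which $s$ is replaced by $-r$. Thus the nondegenerate matrices form an open set of full measure among the positive ones.

**Definition 2.2.** The matrix $W$ has an *integer basis* if $m$ of its columns form a nonsingular matrix $B$ such that $\pi=B^{-\top}r_B$ satisfies $\pi_j<q_j$ for all $j$, and $\pi\cdot W_l<r_l$ for all the other columns.

This says that $B$ is an optimal basis of the linear relaxation, with positive reduced costs, for $b\in BR^m_+$. For $n\ge m$ such matrices form a nonempty open set.

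**Notation 2.3.** Fix $p\ge1$ and $M$. The class $\Delta_p$ consists of the probability measures with $\int\|\xi\|^pP(d\xi)\le M$. We call $P_0\in\Delta_p$ *smooth* if it has a $C^2$ density $f_0$ with $\int(1+\|\xi\|)|\partial^\alpha f_0|\,d\xi\le M$ for all derivatives of order at most two. The Kolmogorov distance $\kappa(P,P_0)$ is the uniform distance between the distribution functions. We put

$$Q_P(u)=\int\Phi(|\xi-u|)\,P(d\xi),$$

and denote the objective of $(*)$ by $\gamma_P(x)$ and its supremum by $v(P)$.

Throughout, $\mathcal W$ is a compact set of nondegenerate matrices and $\mathcal D$ is a compact box of pairs $(a,h)$. In the upper bounds, constants $C$ may depend on these sets, on the fixed data and on the exponents, but not on $P$ or $P_0$. For smooth $P_0$, moving derivatives onto $f_0$ shows that $Q_{P_0}$ and $u\mapsto\int\Psi(\xi-u)P_0(d\xi)$ have locally bounded first and second derivatives, uniformly on $\mathcal W$.

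**Example 2.4.** Let $m=n=d=1$, $T=1$ and $W=\beta$. Then $\Phi(b)=qb-s^+\lfloor b/\beta\rfloor$. After rescaling $y$, this is Example 2.2 of [1], with the decision confined to a compact set. Varying $(a,h)$ tilts and translates the first-stage payoff. An integer basis exists exactly when $r/\beta<q$, that is, when whole lots are the cheaper means of recourse.

## 3. STRUCTURE OF THE RECOURSE FUNCTION

In this section, feasibility and optimality refer to the integer program in (2.1).

**Lemma 3.1.** There is an integer $K$ such that the following hold for all $W\in\mathcal W$ and $b\ge0$.

(i) If $z$ is feasible but not optimal for $b$, then some $z+t$ with $\|t\|\le K$ is feasible and better.

(ii) If $z$ is optimal for $b$ and $e\in[0,1]^m$, then some $z+t$ with $\|t\|\le K$ is optimal for $b+e$.

**Proof.** The entries of $W$ are bounded away from zero. A solution feasible for $b+e$ therefore becomes feasible for $b$ when a bounded number of lots are removed. Hence $\Psi(b+e)-\Psi(b)\le\Gamma$ for a constant $\Gamma$.

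We claim that for some $K$, each $t\in Z^n$ with $s\cdot t>0$ and $\|t\|>K$ admits $t'\in Z^n$ with

$$\|t'\|\le K,\qquad s\cdot t'>\Gamma,\qquad Wt'\le(Wt)^+,\qquad -t'\le(-t)^+.\tag{3.1}$$

Otherwise there are counterexamples $(W^k,t^k)$ for $K=k$. Along a subsequence, $W^k\to W\in\mathcal W$ and $t^k/\|t^k\|\to\bar t$. Consider the linear forms given by the rows of $W$, the negatives of the coordinates, and $-s$. Any $n$ of them are independent, so those that vanish at $\bar t$ are independent.

Perturbing $\bar t$ and rescaling, we find $t'\in Z^n$ at which every form that is nonpositive at $\bar t$ is negative. Since $s\cdot\bar t\ge0$, we can also arrange $s\cdot t'>\Gamma$. These strict inequalities persist for $W^k$. The remaining forms, taken for $W^k$, tend to $+\infty$ along $t^k$. So (3.1) holds for large $k$, a contradiction.

If $z$ and $z+t$ are feasible for the same right-hand side, then by (3.1) so is $z+t'$. This gives (i). In (ii), an improving step with $\|t\|>K$ would yield a gain larger than $\Gamma$, which is impossible. ∎

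**Lemma 3.2.** We have $\Psi(b)=\mu(\{y:y\le b\})$, where $\mu$ is a signed measure on $(0,\infty)^m$ with $|\mu|((0,N]^m)\le CN^m$ for $N\ge1$.

**Proof.** The function $\Psi$ is a right-continuous step function on a locally finite grid. Let $\mu$ consist of its mixed differences at the grid points. By Lemma 3.1(ii), the function $e\mapsto\Psi(b+e)-\Psi(b)$ on $[0,1]^m$ is bounded and has a bounded number of thresholds in each coordinate. Hence $|\mu|(b+(0,1]^m)\le C$. ∎

**Notation 3.3.** Given $N\ge1$, put $\delta=1/N$ and $\Psi_\delta(b)=e^{-\delta\mathbf 1\cdot b}\Psi(b)$. The Fourier transform is $\hat g(w)=\int g(b)e^{-iw\cdot b}db$. We partition the frequencies into the blocks

$$\Omega_\nu=\{w:\ \nu_j\le\delta+|w_j|<2\nu_j\ \text{ for all }j\},\qquad \nu_j\in\{\delta,2\delta,4\delta,\dots\},$$

and set $L=L_\nu=\max\{1,1/\|\nu\|\}$. Note that $1\le L\le N$.

The transform of $\Psi_\delta$ has high peaks. The next result says that they have small integral, and that they are flattened by averaging over $W$.

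**Proposition 3.4.** For almost every $W\in\mathcal W$ and every unit cube $U$,

$$\int_{U\cap\Omega_\nu}|\hat\Psi_\delta(w)|\,dw\le CL\log^m(2N)\prod_j\min\{1,\nu_j^{-1}\}.\tag{3.2}$$

For every $w\in\Omega_\nu$,

$$\int_{\mathcal W}|\hat\Psi_\delta(w)|\,dW\le CL\log^m(2N)\prod_j\nu_j^{-1}.\tag{3.3}$$

**Proof.** Discard the null set of matrices for which $s\cdot t=0$ for some nonzero $t\in Z^n$. Optimal solutions are then unique. Call the vector $(\min\{z_l,K\})_l$ the *type* of $z$. The set of steps $t$ with $\|t\|\le K$ and $z+t\ge0$ depends only on the type.

Fix $\eta\in(0,1/4)$ below all entries of the matrices in $\mathcal W$, and let $e\in[0,\eta]^m$. Lemma 3.1 gives

$$\Psi(b+e)-\Psi(b)=\sum_{z\in Z^n_+}g_{{\rm type}(z)}(b-Wz),\qquad b\in R^m.\tag{3.4}$$

Here $g_{{\rm type}(z)}(y)$ is zero unless $y\ge0$ and no step has both $s\cdot t>0$ and $Wt\le y$. In that case it is the maximum of $s\cdot t$ over the steps with $Wt\le y+e$. Thus each $g$ is a combination, with bounded coefficients, of boundedly many indicators of half-open boxes. Their finite endpoints lie in $[0,C]$.

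Fix a type and one of its boxes $\Pi$. Let $I$ be the set of coordinates in which the type equals $K$, and $J$ the set of directions in which $\Pi$ is unbounded. The vectors $z$ of this type form a translate of $Z_+^I$. The sets $Wz+\Pi$ are disjoint, because $z$ is the optimal solution on $Wz+\Pi$. Comparing volumes in a large cube gives $|I|+|J|\le m$.

Let $w\in\Omega_\nu$ and $\zeta=\delta\mathbf 1+iw$, and integrate (3.4) against $e^{-\zeta\cdot b}$. The left side gives $(\exp(\zeta\cdot e)-1)\hat\Psi_\delta(w)$. Choose $e$ along an axis on which $\nu_j$ is largest, with length $\eta\min\{1,\nu_j^{-1}\}$. Then $|\exp(\zeta\cdot e)-1|\ge1/(CL)$. On the right side we sum geometric series, using

$$|1-e^{-\zeta\cdot W_l}|^{-1}\le C\chi(W_l\cdot w),\qquad \chi(t)=\big(\delta+{\rm dist}(t,2\pi Z)\big)^{-1}.$$

The result is

$$|\hat\Psi_\delta(w)|\le CL\sum_{|I|+|J|\le m}\ \prod_{j\in J}\nu_j^{-1}\prod_{j\notin J}\min\{1,\nu_j^{-1}\}\prod_{l\in I}\chi(W_l\cdot w).\tag{3.5}$$

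The integral of $\chi$ over an interval of length $\ell$ is at most $C(1+\ell)\log(2N)$.

To prove (3.2), use $\nu_j^{-1}\le C\min\{1,\nu_j^{-1}\}\chi(w_j)$ for $j\in J$. By nondegeneracy, the forms $W_l\cdot w$ for $l\in I$ and $w_j$ for $j\in J$ can be completed to a coordinate system whose Jacobian is bounded away from zero on $\mathcal W$. Integrating in these coordinates gives (3.2).

To prove (3.3), enclose $\mathcal W$ in a box and integrate the right side of (3.5) column by column. We have $\int\chi(W_l\cdot w)\,dW_l\le CL\log(2N)$. If $\|w\|\le\delta$, this follows from $\chi\le N\le2L$. Otherwise it follows by integrating first in the entry that multiplies the largest coordinate of $w$. Finally, $|I|\le m-|J|$ and $L\min\{1,\nu_j^{-1}\}\le\nu_j^{-1}$ for each $j$, which yields (3.3). ∎

## 4. ESTIMATES FOR THE INTEGRAL

The optimal decision moves when $P$ changes. We therefore need to control $Q_P-Q_{P_0}$ on small neighborhoods, and not only at points.

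**Lemma 4.1.** Let $F(u)=\int_{\Omega_\nu}G(w)e^{iw\cdot u}dw$ with $G$ integrable. For a fixed $R_0$ and $0<\rho\le R_0$,

$$\int_{\|u\|\le R_0}\ \sup_{\|u'-u\|\le\rho}|F(u')|^2\,du\le C\prod_j(1+\rho\nu_j)\sum_U\Big(\int_{U\cap\Omega_\nu}|G|\Big)^2,$$

where $U$ runs over the unit cubes of the integer grid.

**Proof.** Write $G_U=\int_{U\cap\Omega_\nu}|G|$. Let $\varphi\ge0$ be a test function equal to one on $\|u\|\le2R_0$. Expanding the square and using the decay of $\hat\varphi$ gives

$$\int\varphi|F|^2\le C\sum_{U,U'}(1+{\rm dist}(U,U'))^{-m-1}G_UG_{U'}\le C\sum_UG_U^2.$$

The same bound holds after any of the operators $\nu_j^{-1}\partial_j$ are applied to $F$, since each multiplies $|G|$ by at most 2.

On an interval of length $2\rho$, Gallagher's inequality [5], $\sup|f|^2\le{\rm avg}|f|^2+2\int|ff'|$, implies

$$\sup|f|^2\le(1+2\rho\nu_j)\,{\rm avg}\big(|f|^2+\nu_j^{-2}|f'|^2\big).$$

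Apply this in each variable and integrate in $u$. ∎

**Theorem 4.2.** Let $p>1$ and $0<\theta<\theta^*$. Let $P_0$ be smooth, $P\in\Delta_p$, and $\epsilon=\kappa(P,P_0)^\theta$. For a fixed $R_0$ and $0<\rho\le R_0$,

$$\int_{\mathcal W}\int_{\|u\|\le R_0}\ \sup_{\|u'-u\|\le\rho}|Q_P(u')-Q_{P_0}(u')|^2\,du\,dW\le C(\epsilon^2+\rho\,\epsilon^{3/2}).\tag{4.1}$$

**Proof.** Write $\kappa=\kappa(P,P_0)$, which we may assume positive, and $\tau=P-P_0$. Every box has $\tau$-measure at most $2^m\kappa$ in absolute value.

*Step 1: reductions.* The term $q\cdot b$ in (2.1) contributes to $Q_P-Q_{P_0}$ at most

$$C\int_0^\infty\min\{\kappa,t^{-p}\}\,dt\le C\kappa^{1-1/p}\le C\epsilon.$$

The function $\Psi(|b|)$ is the sum of the $2^m$ coordinate reflections of $\Psi$. Reflections preserve the bounds that we use, so it suffices to treat $D(u)=\int\Psi(\xi-u)\,\tau(d\xi)$.

Let $\bar D(u)$ be the average of $D(u-y)$ over $y\in[0,\kappa]^m$. The integral against $P$ is monotone in $u$, and the integral against $P_0$ is locally Lipschitz. Hence

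$$\bar D(u+\kappa\mathbf 1)-C\kappa\le D(u)\le\bar D(u)+C\kappa.$$

We may therefore replace $D$ by $\bar D$. This enlarges $\rho$ by $\kappa\le\epsilon$, which is harmless in (4.1).

Put $N_0=\kappa^{-1/(2m+2p)}$, and let $\tau_0$ be the restriction of $\tau$ to $\|\xi\|\le N_0$. By Lemma 3.2, for bounded $u$,

$$\Big|\int\Psi(\xi-u)\,\tau_0(d\xi)\Big|=\Big|\int\tau_0(\{\xi\ge u+y\})\,\mu(dy)\Big|\le C\kappa N_0^m\le C\epsilon.$$

It remains to estimate the contributions $\bar D_N$ of the restrictions $\tau_N$ of $\tau$ to the shells $N/2<\|\xi\|\le N$, for $N=2N_0,4N_0,\dots$.

*Step 2: the transform of one shell.* Put $\delta=1/N$, $\kappa_N=\min\{\kappa,N^{-p}\}$ and $\tau'=e^{\delta\mathbf 1\cdot\xi}\tau_N$. The total variation of $\tau'$ is at most $CN^{-p}$. On $[-N,N]^m$ the exponential factor is a mixture, with bounded total weight, of indicators of orthants. Hence $|\tau'(\Pi)|\le C\kappa_N$ for every box $\Pi$.

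Take $\Pi=\prod_j[0,\nu_j^{-1}]$. Its sides are at most $N$. On $\Omega_\nu$ the transform of its indicator has modulus at least $C^{-1}\prod_j\nu_j^{-1}$. Plancherel's identity gives

$$\prod_j\nu_j^{-2}\int_{\Omega_\nu}|\hat\tau'|^2\le C\int|\tau'(y+\Pi)|^2dy\le C\min\Big\{\kappa_N^2N^m,\ \kappa_NN^{-p}\prod_j\nu_j^{-1}\Big\}.\tag{4.2}$$

The first bound uses the size of the support of the integrand. The second bounds one factor by $C\kappa_N$ and integrates the other.

*Step 3: averaging over the matrix.* The function $F(u)=e^{\delta\mathbf 1\cdot u}\bar D_N(u)$ is the convolution of $\Psi_\delta(-\,\cdot)$, of $\tau'$, and of $\kappa^{-m}e^{\delta\mathbf 1\cdot y}1_{[0,\kappa]^m}(y)$. It is continuous. Its transform is integrable, being the product of two $L^2$ functions and a bounded one. On $\Omega_\nu$,

$$|\hat F|\le C\sigma_\nu|\hat\Psi_\delta|\,|\hat\tau'|,\qquad \sigma_\nu=\prod_j\min\{1,(\kappa\nu_j)^{-1}\},$$

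and $\sum_\nu\sigma_\nu\le C\log^m(2N/\kappa)$.

Let $F_\nu$ be the part of $F$ with frequencies in $\Omega_\nu$. Denote by $[\,\cdot\,]$ the seminorm whose square appears on the left of (4.1). By the Cauchy–Schwarz inequality,

$$\sum_U\Big(\int_{U\cap\Omega_\nu}|\hat\Psi_\delta||\hat\tau'|\Big)^2\le\Big(\sup_U\int_{U\cap\Omega_\nu}|\hat\Psi_\delta|\Big)\int_{\Omega_\nu}|\hat\Psi_\delta||\hat\tau'|^2.$$

Bound the first factor by (3.2). Since $\tau'$ does not depend on $W$, we can integrate the second factor over $\mathcal W$ using (3.3). Together with Lemma 4.1 and (4.2), this gives

$$[F_\nu]^2\le C\sigma_\nu^2\log^{2m}(2N)\,E_\nu,$$

where

$$E_\nu=L^2\prod_j\big((1+\rho\nu_j)\min\{1,\nu_j\}\big)\cdot\min\Big\{\kappa_N^2N^m,\ \kappa_NN^{-p}\prod_j\nu_j^{-1}\Big\}.\tag{4.3}$$

*Step 4: summation.* Suppose first that some $\nu_j$ exceeds $\max\{1,1/\rho\}$. Then $L=1$. The factors $(1+\rho\nu_j)\min\{1,\nu_j\}/\nu_j$ are all bounded, and one of them is at most $2\rho$. Hence $E_\nu\le C\rho\kappa N^{-p}$.

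In the remaining case the factors $1+\rho\nu_j$ are bounded, and $\prod_j\min\{1,\nu_j\}\le L^{-m}$. Put $\lambda=1-\theta$, $\lambda^*=1-\theta^*$ and $t=\min\{2\lambda,1\}$. Bounding a minimum by the geometric mean with weights $1-t$ and $t$, we get

$$E_\nu\le CL^2\min\{\kappa_N^2(N/L)^m,\ \kappa_NN^{-p}\}\le C\kappa^{2\theta}N^{-2p\lambda}L^2(N/L)^{m(1-t)}.$$

The two terms in (1.1) give, respectively,

$$2\le2p\lambda^*\qquad\text{and}\qquad m(1-t)\le2p\lambda^*.\tag{4.4}$$

Therefore $E_\nu\le C\epsilon^2N^{-2p(\lambda-\lambda^*)}$.

The factor $e^{-\delta\mathbf 1\cdot u}$ is bounded for bounded $u$. Summing over $\nu$ and $N$, we obtain

$$\sum_N[\bar D_N]\le C\sum_N\log^{2m}(2N/\kappa)\Big(\epsilon N^{-p(\lambda-\lambda^*)}+(\rho\kappa N^{-p})^{1/2}\Big)\le C(\epsilon+\rho^{1/2}\epsilon^{3/4}).$$

The logarithms are absorbed because $N_0$ is a positive power of $1/\kappa$, and because $\kappa N_0^{-p}=\kappa^{(3p+2m)/(2p+2m)}$ has an exponent strictly larger than $3\theta/2$. ∎

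## 5. STABILITY ANALYSIS

Let $P_0$ be smooth, and let $x^*=x^*(a,h,W)$ be a measurable selection of optimal solutions for $P_0$. Theorem 4.2 is an average over $u$, so we must show that $Tx^*+h$ does not concentrate on a small set. The argument uses Minty's parametrization [10].

**Lemma 5.1.** For each $W\in\mathcal W$, the image of Lebesgue measure on $\mathcal D$ under $(a,h)\mapsto Tx^*+h$ has a density bounded by $C$.

**Proof.** Put $u=Tx^*+h$ and $a'=a-T^\top\nabla Q_{P_0}(u)$. Optimality and the bound on the second derivatives of $Q_{P_0}$ give a constant $\Lambda$ such that

$$c(x)+a'\cdot(x-x^*)-\tfrac{\Lambda}{2}\|x-x^*\|_2^2\le c(x^*),\qquad x\in X.$$

Take two data points, insert each optimal solution into the inequality for the other, and add. This gives

$$(a_1'-a_2')\cdot(x_1^*-x_2^*)\ge-\Lambda\|x_1^*-x_2^*\|_2^2.$$

With $a''=a'+(\Lambda+1)x^*$, it follows that $\|x_1^*-x_2^*\|_2\le\|a_1''-a_2''\|_2$. Consequently

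$$a=a''-(\Lambda+1)x^*+T^\top\nabla Q_{P_0}(u),\qquad h=u-Tx^*$$

are Lipschitz functions of $(a'',u)$, and $a''$ stays in a bounded set. The pairs $(a,h)$ with $u$ in a Borel set $E$ thus have measure at most $C$ times that of $E$. ∎

The next lemma is a continuous relative of the isolation estimates of Beier and Vöcking [4]. Put

$$g_\rho=\inf\{v(P_0)-\gamma_{P_0}(x):\ x\in X,\ \|x-x^*\|>\rho/2\}.$$

**Lemma 5.2.** For each $W\in\mathcal W$ and $t,\rho>0$, the set of $(a,h)\in\mathcal D$ with $g_\rho<t$ has measure at most $Ct/\rho^2$.

**Proof.** Fix $h$ and write $V(a)=v(P_0)$. This function is convex on $R^d$, with slopes bounded in terms of $X$. For $x\in X$ and $e\in R^d$,

$$V(a+e)+V(a-e)-2V(a)\ge e\cdot(x-x^*)-\big(v(P_0)-\gamma_{P_0}(x)\big).$$

If $g_\rho<t$, then the second difference of $V$ with step $\eta=4t/\rho$ exceeds $t$ in some coordinate direction. This second difference is nonnegative. Its integral over a line in that direction is $\eta^2$ times the total increase of the slope, hence at most $C\eta^2$. Markov's inequality gives the bound $C\eta^2/t$, as required. ∎

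**Theorem 5.3.** Let $p>1$ and $0<\theta<\theta^*$. For every smooth $P_0$ and every $P\in\Delta_p$,

$$\int_{\mathcal D\times\mathcal W}|v(P)-v(P_0)|\,da\,dh\,dW\le C\,\kappa(P,P_0)^\theta.\tag{5.1}$$

The same bound holds for the loss $v(P)-\gamma_P(x^*)$ incurred by using $x^*$ under $P$.

**Proof.** We may assume $\epsilon=\kappa(P,P_0)^\theta>0$. Let

$$Y_\rho=\sup\{|\gamma_P(x)-\gamma_{P_0}(x)|:\ x\in X,\ \|x-x^*\|\le\rho\}.$$

By Lemma 5.1 and Theorem 4.2, $\int Y_\rho^2\le C\rho\,\epsilon^{3/2}$ for bounded $\rho\ge\sqrt\epsilon$. All integrals here are over $\mathcal D\times\mathcal W$.

We split $X$ into shells around $x^*$, as is done for M-estimators in Kim and Pollard [9]. This gives

$$-Y_{\sqrt\epsilon}\le v(P)-v(P_0)\le Y_{\sqrt\epsilon}+\sum_\rho(Y_\rho-g_\rho)^+,$$

where $\rho=2\sqrt\epsilon,4\sqrt\epsilon,\dots$ takes $O(\log(2/\epsilon))$ values. We have $\int Y_{\sqrt\epsilon}\le C\epsilon$. For every $t>0$,

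$$(Y_\rho-g_\rho)^+\le Y_\rho^2/t+t\,1_{\{g_\rho<t\}}.$$

Take $t=\rho\sqrt\epsilon$. By Lemma 5.2, the right side has integral at most $C\epsilon$. Thus the left side of (5.1) is at most $C\epsilon\log(2/\epsilon)$. Starting from a slightly larger $\theta$ removes the logarithm.

Finally, $0\le v(P)-\gamma_P(x^*)\le|v(P)-v(P_0)|+Y_{\sqrt\epsilon}$. ∎

**Corollary 5.4.** Let $p>1$, let $P_0$ be smooth, and let $P_k\in\Delta_p$. Suppose that $\kappa_k=\kappa(P_k,P_0)>0$ satisfies $\sum_k\kappa_k^\eta<\infty$ for every $\eta>0$. Then, for almost every $(a,h,W)$,

$$|v(P_k)-v(P_0)|=o(\kappa_k^\theta)\qquad\text{for all }\theta<\theta^*.$$

**Proof.** Apply (5.1) with an exponent between $\theta$ and $\theta^*$. The series $\sum_k\kappa_k^{-\theta}|v(P_k)-v(P_0)|$ is then integrable on $\mathcal D\times\mathcal W$. Countably many such sets cover almost all data, and countably many $\theta$ suffice. ∎

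## 6. THE LOWER BOUND AND THE EXAMPLE

A perturbation that oscillates at a frequency of the recourse function has a large effect, but only near one matrix. We use perturbations whose frequency drifts slowly across their support. They act on an open set of frequencies at once.

**Theorem 6.1.** Let $p\ge1$. For a suitable $M$ there are a smooth $P_0$ and a sequence $P_k\in\Delta_p$, depending only on $m$ and $p$, with $0<\kappa(P_k,P_0)\le2^{-k}$ and the following property. For almost every $W$ that has an integer basis, and for all $X,c,T,a,h$,

$$\limsup_{k\to\infty}\frac{|v(P_k)-v(P_0)|}{\kappa(P_k,P_0)^\theta}=\infty\qquad\text{for every }\theta>\theta^*.\tag{6.1}$$

**Proof.** *The distributions.* Let $f_0$ be proportional to

$$(1+\|\xi\|_2^2)^{-(m+p)/2}\log^{-2}(2+\|\xi\|_2^2).$$

Fix a smooth $\omega:R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Consider the rational triples $(b,w',\eta)$ with $\eta>0$, and with $b_j>2$ and $|w_j'|>2\eta$ for all $j$. For such a triple and large $N$, put $\alpha=N^{-m-p}\log^{-3}N$ and

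$$g(\xi)=\alpha\prod_{j=1}^m\omega\Big(\frac{\xi_j-Nb_j}{N}\Big)\exp\Big(iw_j'\xi_j+\frac{i\eta(\xi_j-Nb_j)^2}{2N}\Big).$$

Constants in the rest of the proof may depend on the triple and on the data, but not on $N$.

In each factor the derivative of the phase is monotone and has modulus at least $\eta$ on the support. Integration by parts shows that the integral of $g$ over any box is $O(\alpha)$. Repeated integration by parts shows that its integral against a fixed affine function is also $O(\alpha)$.

For large $N$ we have $|g|\le f_0/2$ and $|\int g|\le1/2$. The four functions

$$\Big(1-\int{\rm Re}(i^lg)\Big)f_0+{\rm Re}(i^lg),\qquad l=0,1,2,3,\tag{6.2}$$

are then probability densities, bounded by $2f_0$ and at Kolmogorov distance $O(\alpha)$ from $P_0$. We add a fifth measure,

$$(1-N^{-p})P_0+N^{-p}\delta_{N\mathbf 1},\tag{6.3}$$

where $\delta_{N\mathbf 1}$ is a point mass.

List the triples so that each occurs infinitely often. For each entry of the list, append these five measures to the sequence. Let $N$ increase along the list so fast that $\kappa(P_k,P_0)\le2^{-k}$. The moments of order $p$ are uniformly bounded.

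*The first term in (1.1).* Since all costs are positive, $\Phi(y)\ge\|y\|/C$ for $y\ge0$. For large $N$, the measure (6.3) therefore lowers the value by at least $N^{1-p}/C$. Its distance from $P_0$ is at most $N^{-p}$. This proves (6.1) for $\theta>1-1/p$.

*The second term in (1.1).* Let $B$ and $\pi$ be as in Definition 2.2. Following Gomory [6], let $\psi(\xi)$ be the minimum of

$$(q-\pi)\cdot y+\sum_{l\notin B}(r_l-\pi\cdot W_l)z_l$$

over $y\ge0$ and $z_l\in Z_+$ with $\xi-y-\sum_{l\notin B}W_lz_l\in BZ^m$. This function is $BZ^m$-periodic. It is bounded, because every coset has a nonnegative representative in a fixed bounded set. The coefficients are positive, so the minimizers are bounded too. The omitted sign constraints on the basic variables therefore hold automatically when all coordinates of $B^{-1}\xi$ are large. In that region,

$$\Phi(\xi)=\pi\cdot\xi+\psi(\xi).\tag{6.4}$$

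Since $\Phi(\xi)-q\cdot\xi$ is a step function and $\pi\ne q$, the function $\psi$ is not almost everywhere constant. Its Fourier series $\sum_w\psi_we^{-iw\cdot\xi}$, taken over the lattice $2\pi B^{-\top}Z^m$, thus has a coefficient $\psi_{\bar w}\ne0$ with $\bar w\neq0$. Outside a null set of matrices, no nonzero point of this lattice has a zero coordinate. We can then choose a triple such that:

- $b+[-1,1]^m$ lies in the interior of $BR^m_+$;
- $\|\bar w-w'\|<\eta/2$;
- $\|w-w'\|>2\eta$ for every other lattice point $w$.

The transform of the $j$-th factor of $g$ has modulus

$$N\Big|\int\omega(t)\exp\Big(iN\big((w_j'-w_j)t+\eta t^2/2\big)\Big)dt\Big|.$$

At $w=\bar w$ the phase has one critical point, and $\omega=1$ near it. By stationary phase, the modulus is asymptotic to $(2\pi N/\eta)^{1/2}$. Hence $|\hat g(\bar w)|\ge\alpha N^{m/2}/C$ for large $N$. At the other lattice points, $m+1$ integrations by parts in a coordinate where $|w_j-w_j'|$ is largest give

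$$|\hat g(w)|\le C\alpha N^m(N\|w-w'\|)^{-m-1}.$$

These terms have sum $O(\alpha)$.

Let $x^*$ be optimal for $P_0$, and put $u=Tx^*+h$. For large $N$, (6.4) applies to $\xi-u$ on the support of $g$. Therefore

$$\int\Phi(|\xi-u|)g(\xi)\,d\xi=\psi_{\bar w}\,e^{i\bar w\cdot u}\,\hat g(\bar w)+O(\alpha).$$

For one of the four measures $P$ in (6.2), it follows that

$$v(P)-v(P_0)\ge Q_{P_0}(u)-Q_P(u)\ge\alpha N^{m/2}/C,$$

while $\kappa(P,P_0)\le C\alpha$. If $\theta>1-m/(2m+2p)$, then $\alpha^{1-\theta}N^{m/2}\to\infty$. The chosen triple occurs infinitely often, so (6.1) follows. ∎

By the argument of Corollary 5.4, the mean estimate (5.1) also fails for every $\theta>\theta^*$, for this $P_0$, whenever the data with an integer basis have positive measure in $\mathcal D\times\mathcal W$.

**Remark 6.2.** Suppose that the perturbation may depend on $W$. For a matrix as in the proof, take $w'=\bar w$ and omit the quadratic phase. Then $|\hat g(\bar w)|\ge\alpha N^m$, and the other estimates remain valid. At such a matrix, no exponent above $p/(p+m)$ holds uniformly in $P$. So the average in (5.1) cannot be replaced by a pointwise bound when $\theta>p/(p+m)$.

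We return to Example 2.4. The class of distributions used in [1, Theorem 6.2] is $\Delta_1$. For $p=1$ the measures (6.3) converge weakly to $P_0$, but their values do not converge to $v(P_0)$. That theorem should therefore be read with uniformly integrable first moments, as the equi-tightness condition of [1] requires. Accordingly, we put

$$\kappa^+(P,P_0)=\kappa(P,P_0)+\Big|\int|\xi|\,(P-P_0)(d\xi)\Big|.$$

For atomless $P_0$, convergence in $\kappa^+$ is exactly weak convergence together with this uniform integrability.

**Theorem 6.3.** In Example 2.4, let $p\ge1$. Theorem 5.3, Corollary 5.4 and Theorem 6.1 hold with $\kappa^+$ in place of $\kappa$ and $(2p+1)/(2p+2)$ in place of $\theta^*$. The lower bound holds for every $\beta>r/q$. In particular, the critical exponent on $\Delta_1$ is $3/4$.

**Proof.** For the lower bound, omit the measures (6.3). The measures (6.2) have $\kappa^+=O(\alpha)$, and for $m=1$ there are no exceptional matrices.

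For the upper bound it suffices to establish (4.1), and we may assume $\kappa^+\le1$. Use $\kappa^+$ in place of $\kappa$, and replace $\Psi$ by

$$\Psi^0(b)=\Psi(b)-s^+b^+/\beta.$$

The remaining part of $Q_P-Q_{P_0}$ is a bounded multiple of $\int|\xi-u|\,\tau(d\xi)$. This is $O(\kappa^+)$, because $|\xi-u|-|\xi|$ has bounded variation in $\xi$. The rest of Step 1 still applies, since $\Psi^0-\Psi$ is Lipschitz and $\Psi^0$ has variation $O(N)$ on $[0,N]$.

With $\zeta=\delta+iw$ we have

$$\hat\Psi^0_\delta(w)=\frac{s^+}{\zeta}\Big(\frac1{e^{\beta\zeta}-1}-\frac1{\beta\zeta}\Big).$$

If $|\beta\zeta|\le1$, the bracket is bounded and $1/|\zeta|\le C\chi(\beta w)$. If $|\beta\zeta|>1$, the bracket is $O(\chi(\beta w))$. In both cases

$$|\hat\Psi^0_\delta(w)|\le C\min\{1,\nu^{-1}\}\chi(\beta w).$$

This is (3.5) without the leading factor $L$. That factor therefore disappears from (3.2) and (3.3), and $L^2$ disappears from (4.3). Only the second inequality in (4.4) is then needed, and it holds with $\lambda^*=1/(2p+2)$. ∎

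## 7. STABILITY OF SENSORS

A sensor, in the sense of Artstein and Wets [2], is a probability measure $S$ on the distributions that an inquiry may produce. Its value for $(*)$ is $val(S)=\int v(P)\,S(dP)$. Continuity of this value is the subject of [1, Section 7]. To obtain a rate, let $\kappa(S,S_0)$ be the infimum of the mean of $\kappa(P,P_0)$ over all couplings of $S$ and $S_0$.

**Theorem 7.1.** Let $p>1$ and $0<\theta<\theta^*$. Suppose that $S$ is concentrated on $\Delta_p$ and $S_0$ on its smooth members. Then

$$\int_{\mathcal D\times\mathcal W}|val(S)-val(S_0)|\,da\,dh\,dW\le C\,\kappa(S,S_0)^\theta.$$

If $M$ is large and the data with an integer basis have positive measure in $\mathcal D\times\mathcal W$, no such estimate holds with $\theta>\theta^*$.

**Proof.** The constant in (5.1) is the same for all smooth $P_0$. Integrate (5.1) against a coupling, apply Jensen's inequality to the concave function $t^\theta$, and take the infimum over couplings. For the last assertion, use the sensors concentrated at the distributions $P_k$ and $P_0$ of Theorem 6.1. ∎
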